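# Approximate control of the velocity of planar inviscid Boussinesq fluids by the wall temperature alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a two-dimensional, inviscid, heat-conducting Boussinesq fluid in a smooth container with an impermeable wall. The only control is the temperature of the whole wall, and its size is not restricted. The initial vorticity is bounded and the initial temperature is of class $C^2$. For a class of containers that includes the convex ones, we prove that the velocity can be driven, in any positive time, arbitrarily close in $L^2$ to any solenoidal field tangent to the wall. The final temperature is not prescribed. In every simply connected container, we also prove that the kinetic energy can be made arbitrarily small in any positive time and kept so forever, while the temperature tends to zero. The main tool is a fast thermal front that stops the fluid it crosses.

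**Mathematics Subject Classification:** 93B05, 35Q35, 76B70, 93C20

## 1 Introduction

Let $\Omega\subset\mathbb R^2$ be a bounded, simply connected domain with $C^\infty$ boundary $\Gamma$ and outward normal $\mathbf n$. Fix $T>0$, $\kappa>0$ and $\mathbf k\in\mathbb R^2\setminus\{0\}$. We study the system

$$
\begin{cases}
\mathbf y_t+(\mathbf y\cdot\nabla)\mathbf y=-\nabla p+\mathbf k\,\theta,\quad \nabla\cdot\mathbf y=0&\text{in }\Omega\times(0,T),\\
\theta_t+\mathbf y\cdot\nabla\theta=\kappa\Delta\theta&\text{in }\Omega\times(0,T),\\
\mathbf y\cdot\mathbf n=0,\quad\theta=G&\text{on }\Gamma\times(0,T),\\
\mathbf y(0)=\mathbf y_0,\quad\theta(0)=\theta_0&\text{in }\Omega.
\end{cases}\tag{1}
$$

Here $\mathbf y$, $p$ and $\theta$ are the velocity, pressure and temperature, and $G$ is the control.

After a rigid motion and a rescaling of $t$, $\mathbf y$ and $\theta$, we may assume that $\kappa=1$ and $\mathbf k=(0,1)$. We write points as $(x,z)$, and we let $(0,H)$ be the range of $z$ in $\Omega$. The norms of $L^2(\Omega)$ and $L^\infty(\Omega)$ are $\|\cdot\|$ and $\|\cdot\|_\infty$. We give $H^1_0(\Omega)$ the scalar product $\langle f,g\rangle=\int\nabla f\cdot\nabla g$, with norm $\|\cdot\|_1$ and dual norm $\|\cdot\|_{-1}$. The space of solenoidal $L^2$ fields tangent to $\Gamma$ is

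$$
\mathbf X=\{\nabla^\perp\psi=(-\psi_z,\psi_x):\ \psi\in H^1_0(\Omega)\}.
$$

The data are called *admissible* if $\mathbf y_0\in\mathbf X$, $\nabla\times\mathbf y_0\in L^\infty(\Omega)$ and $\theta_0\in C^2(\overline\Omega)$. A *control* is a function $G\in C^0([0,T];C^2(\overline\Omega))$ with $G_t$ bounded and $G(0)=\theta_0$. Only its trace on $\Gamma$ enters (1).

Fernández-Cara, Santos and Souza [7] studied these equations with two kinds of boundary controls. They pump fluid through a nonempty part $\Gamma_0$ of the wall and prescribe the temperature on a part $\gamma$. For $\kappa>0$ and small $\theta_0$, they use the heating to drive $\theta$ to zero. They then use the pumping to steer $\mathbf y$, as Coron [4] and Glass [8] did for the Euler equations. We ask what remains when $\Gamma_0$ is empty:

> *Given admissible data, $\mathbf y_1\in\mathbf X$ and $\eta>0$, is there a wall temperature $G$ such that the solution to (1) satisfies $\|\mathbf y(T)-\mathbf y_1\|\le\eta$?*

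The vorticity can no longer be flushed out, and there is no viscosity to dissipate it. Moreover, heat only reaches the interior in a short time if the wall temperature is huge, and a huge temperature will in general set the nearby fluid in violent motion.

The results we know on control through the temperature concern viscous fluids. For a heat source in the interior, local results can be found in Carreño [2] and Hernández-Santamaría [10]. Small-time global approximate controllability with such a source was proved by Nersesyan and Rissel [14] on the torus and by Rissel [15] in a channel. For a boundary temperature, Le Balc'h [13] treated the linearized system in a channel. The global result of [3] also uses controls on the velocity. To our knowledge, the question above has not been considered.

Our first result requires that

$$
\Omega=\{(x,z):\ 0<z<H,\ a(z)<x<b(z)\},\qquad a,b\in C^\infty((0,H)).\tag{2}
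$$

Every smooth bounded convex domain has this form, whatever the direction of $\mathbf k$.

**Theorem 1.** *Assume (2). For all $T>0$, $\eta>0$, admissible $(\mathbf y_0,\theta_0)$ and $\mathbf y_1\in\mathbf X$, there is a control such that the solution to (1) satisfies $\|\mathbf y(T)-\mathbf y_1\|\le\eta$.*

As in Coron's return method, we work near large particular solutions. Here they are fluids at rest whose temperature depends only on $z$ and $t$. The proof has three stages:

- A thermal front crosses the container from top to bottom and stops the fluid.
- We strengthen the resulting stratification. We then heat the wall near the top, to produce internal waves that carry the desired vorticity at time $T$.
- This heating also creates a boundary layer of large energy. A second front removes it, and reaches only the top of the container by time $T$.

To describe the effect of a front, set $\Omega_h=\Omega\cap\{z<h\}$. For $\varphi\in H^1(\Omega)$, define $\Pi_h\varphi$ by

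$$
\Pi_h\varphi\in H^1_0(\Omega_h),\qquad\Delta\Pi_h\varphi=\Delta\varphi\ \text{ in }\Omega_h,
$$

and extend it by zero. On $H^1_0(\Omega)$, this is the orthogonal projection onto $H^1_0(\Omega_h)$. It is zero for $h\le0$ and the identity for $h\ge H$. The next result does not need (2).

**Proposition 1.** *Let $(\mathbf y,\theta)$ solve (1) with admissible data and a control $G$, and write $\mathbf y(T)=\nabla^\perp\psi_T$. Let $h_*\in[-1,H]$ and $\eta>0$. For every sufficiently large $\lambda$ there is a control $\tilde G$, equal to $G$ for $t\le T-(H+2)/\lambda$, whose solution satisfies*

$$
\|\tilde{\mathbf y}(T)-\nabla^\perp\Pi_{h_*}\psi_T\|\le\eta .
$$

*If $h_*=-1$, then in addition $\tilde G(T)-\lambda^5e^{\lambda(z+1)}$ stays bounded in $C^2(\overline\Omega)$ as $\lambda\to\infty$, and*

$$
\big\|(1+\lambda^6e^{\lambda(z+1)})^{-1/2}\big(\tilde\theta(T)-\tilde G(T)\big)\big\|\le\eta .
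$$

Thus the front acts as a descending lid. It stops the fluid above it and leaves the vorticity below it unchanged.

The temperatures involved are very large. When the target is rest, they can be removed afterwards:

**Theorem 2.** *Let $\Omega$ be any smooth, bounded, simply connected planar domain. For all $T>0$, $\eta>0$ and admissible $(\mathbf y_0,\theta_0)$, there is a control on $[0,\infty)$ such that $\|\mathbf y(t)\|\le\eta$ for all $t\ge T$, while $\|\theta(t)\|$ and $\|G(t)\|_\infty$ decay exponentially as $t\to\infty$.*

One cannot take $\eta=0$ in these theorems. Indeed, the vorticity changes along a particle path by the time integral of the continuous function $\theta_x$, so a jump in the initial vorticity persists. We do not know whether the final temperature can also be prescribed in Theorem 1, or whether it suffices to heat a small part of $\Gamma$.

Section 2 collects the tools. In Section 3 we deduce Theorem 1 from Proposition 1 and a density result, Proposition 2. These propositions are proved in Sections 4 and 5, and Theorem 2 is proved in Section 6.

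## 2 Preliminary results

We begin with well-posedness, which follows from classical arguments; see [17] for a related result. We write $W^{2,1}_q$ for the usual parabolic Sobolev space.

**Lemma 1.** *For admissible data and any control, (1) has exactly one solution with $\mathbf y\in C^0([0,T];\mathbf X)$, $\nabla\times\mathbf y$ bounded and $\theta\in W^{2,1}_q$ for all $q<\infty$. In particular, $\mathbf y$ is bounded and $\nabla\theta$ is continuous on $\overline\Omega\times[0,T]$.*

**Proof.** Let $Z=C^0([0,T];C^1(\overline\Omega))$. For $\bar\theta\in Z$, Yudovich's theorem [16] gives a unique solution $\mathbf y$ with bounded vorticity to the Euler equations with force $\mathbf k\bar\theta$. It depends continuously on $\bar\theta$ in $C^0([0,T];\mathbf X)$. The linear temperature problem with drift $\mathbf y$ has a unique solution $\theta\in W^{2,1}_q$ for every $q>4$, and its norm is controlled by the data and the $L^q$ norm of the drift [12, Ch. IV, Theorem 9.1]. Hence $\bar\theta\mapsto\theta$ is continuous and compact on $Z$.

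Suppose that $\bar\theta=s\theta$ with $s\in[0,1]$. The maximum principle bounds $\theta$ in $L^\infty$, and hence $\mathbf y$ in $L^\infty_tL^2$. The energy estimate for $\theta-G$ then bounds $\nabla\theta$ in $L^2_tL^2$. The vorticity equation bounds $\nabla\times\mathbf y$ in $L^\infty_tL^2$. Therefore $\mathbf y$ is bounded in every $L^q$, and $\theta$ is bounded in $Z$. Schaefer's theorem gives a solution.

For two solutions, the squared $L^2$ distance $Y$ satisfies $Y'\le CY+CqY^{1-1/q}$ for all $q\ge2$. Letting $q\to\infty$, as in [16], gives $Y=0$. $\square$

We call a smooth function $\Theta(z,t)$ on $[0,H]\times[t_1,t_2]$ a *stratification* if $\Theta_t=\Theta_{zz}$ and $w=\Theta_z$ satisfies

$$
w\ge0,\qquad w_{zz}\ge0,\qquad 3w_z^2\le4ww_{zz}.\tag{3}
$$

By the Cauchy–Schwarz inequality, (3) is preserved under sums. In particular, it holds for $W=1+w$. Positive multiples of $e^{\lambda z+\lambda^2t}$, with $\lambda>0$, are stratifications. A direct computation shows that so is

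$$
\Theta^\sharp(z,t)=\int_{-\infty}^z\frac{1}{\sqrt{t-t_1}}\exp\Big(-\frac{(z'-z_0)^2}{4(t-t_1)}\Big)dz',\qquad z_0\ge H+\sqrt{8(t_2-t_1)},\tag{4}
$$

which vanishes at $t=t_1$.

Fix a stratification. Let $\psi$ be smooth on $\overline\Omega\times[t_1,t_2]$ and zero on $\Gamma$, put $\mathbf v=\nabla^\perp\psi$, and let $\beta\in W^{2,1}_q$ for all $q<\infty$. We regard $(\mathbf v,\Theta+\beta)$ as an approximate solution and set

$$
\begin{aligned}
\mathcal R&=\int_{t_1}^{t_2}\Big(\|\Delta\psi_t-\beta_x\|_{-1}+\|(\mathbf v\cdot\nabla)\mathbf v\|+\big\|W^{-1/2}(\beta_t+\mathbf v\cdot\nabla\beta+w\psi_x-\Delta\beta)\big\|\Big)dt,\\
\mathcal K&=\int_{t_1}^{t_2}\Big(1+\|\mathbf v\|_\infty^2+\|\nabla\mathbf v\|_\infty+\|W^{-1/2}\nabla\beta\|_\infty\Big)dt .
\end{aligned}
$$

The following estimate is uniform in the size of $\Theta$. The weight is modeled on the available potential energy of a stratified fluid.

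**Lemma 2.** *Let $(\mathbf y,\theta)$ be a solution with $\theta=\Theta+\beta$ on $\Gamma\times[t_1,t_2]$, and put*

$$
E(t)^2=\|\mathbf y-\mathbf v\|^2+\|W^{-1/2}(\theta-\Theta-\beta)\|^2 .
$$

*Then $E(t)\le(E(t_1)+\mathcal R)e^{\mathcal K}$ on $[t_1,t_2]$, provided that the right-hand side is less than $1/5$.*

**Proof.** Let $\mathbf u=\mathbf y-\mathbf v$, $\xi=W^{-1/2}(\theta-\Theta-\beta)$ and $\sigma=W_z/W$. Put

$$
\mathbf R_1=\mathbf v_t+(\mathbf v\cdot\nabla)\mathbf v-\mathbf k\beta,\qquad R_2=\beta_t+\mathbf v\cdot\nabla\beta+w\psi_x-\Delta\beta .
$$

Since $\mathbf k\Theta$ is a gradient and $W_t=W_{zz}$, we have

$$
\begin{aligned}
&\mathbf u_t+(\mathbf y\cdot\nabla)\mathbf u+(\mathbf u\cdot\nabla)\mathbf v+\nabla\pi=\mathbf kW^{1/2}\xi-\mathbf R_1,\\
&\xi_t+\mathbf y\cdot\nabla\xi+\tfrac12\sigma y_2\xi-\Delta\xi-\sigma\xi_z+\tfrac14\sigma^2\xi=-W^{-1/2}(wu_2+\mathbf u\cdot\nabla\beta+R_2).
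\end{aligned}
$$

Set $V=\frac12\sigma_z+\frac14\sigma^2$ and $D=\int(|\nabla\xi|^2+V\xi^2)$. We multiply the equations by $\mathbf u$ and $\xi$. The large coupling terms cancel because $W-w=1$, and we get

$$
\tfrac12(E^2)'+D=-\tfrac12\int\sigma y_2\xi^2-\int\big((\mathbf u\cdot\nabla)\mathbf v+\mathbf R_1\big)\cdot\mathbf u+\int W^{-1/2}(u_2-\mathbf u\cdot\nabla\beta-R_2)\,\xi .\tag{5}
$$

By (3), $\sigma_z\ge-\sigma^2/4$. It follows that $\sigma^2\le8V$ and $|\sigma_z|\le2V$. The Sobolev inequality in $W^{1,1}_0(\Omega)$ gives

$$
\|\sigma\xi^2\|\le\int\big(|\sigma_z|\xi^2+2|\sigma\xi|\,|\nabla\xi|\big)\le5D .
$$

Hence, as long as $E\le1/5$,

$$
\tfrac12\Big|\int\sigma y_2\xi^2\Big|\le\tfrac52\|\mathbf u\|D+\sqrt{2D}\,\|\mathbf v\|_\infty E\le D+\|\mathbf v\|_\infty^2E^2 .
$$

Since $\mathbf u\in\mathbf X$, we also have $|\int(\mathbf v_t-\mathbf k\beta)\cdot\mathbf u|\le\|\Delta\psi_t-\beta_x\|_{-1}\|\mathbf u\|$. Thus $\frac12(E^2)'\le k(t)E^2+r(t)E$, where $k$ and $r$ are the integrands of $\mathcal K$ and $\mathcal R$. Gronwall's lemma and a continuity argument finish the proof. $\square$

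### 2.1 Construction of the profile of the front

**Lemma 3.** *There are a smooth real function $F$ and a constant $c_0$ such that*

$$
F^{(5)}-F^{(4)}+e^\zeta F=0\quad\text{on }\mathbb R,\tag{6}
$$

*with $F-\zeta-c_0=O(e^{-7|\zeta|/8})$ as $\zeta\to-\infty$ and $F=O(e^{-7|\zeta|/8})$ as $\zeta\to+\infty$. These estimates may be differentiated any number of times. Moreover,*

$$
m_1(k)=F''(2\log|k|),\qquad m_2(k)=ik^{-1}F^{(4)}(2\log|k|)
$$

*are Fourier transforms of functions in $L^1(\mathbb R)$.*

**Proof.** In this proof, $\Gamma$ denotes Euler's function. For $c>0$, put

$$
F(\zeta)=\frac1{2\pi i}\int_{\operatorname{Re}s=c}M(s)e^{-s\zeta}ds,\qquad M(s)=-\frac{\Gamma(s)^2\,\Gamma(1+s)}{\Gamma(1-s)^2}.
$$

By Stirling's formula, $M$ decays exponentially in vertical strips. Its only pole in $\operatorname{Re}s>-1$ is $s=0$, where $M(s)\sim-s^{-2}$. So $F$ is smooth and independent of $c$, and it is real because $M(\bar s)=\overline{M(s)}$.

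The identity $M(s+1)=s^4(s+1)M(s)$ gives (6). Taking $c=7/8$ gives the estimates at $+\infty$. Moving the line to $\operatorname{Re}s=-7/8$ produces the residue $\zeta+c_0$ and the estimates at $-\infty$. These estimates show that $m_1,m_2\in H^1(\mathbb R)$, which implies the last assertion. $\square$

Note that $\int F''=-1$ and $\int F'''=0$.

### 2.2 Construction of the flow ahead of the front

By Sard's theorem, the heights at which $\Gamma$ has a horizontal tangent form a compact null set. Remove the corresponding horizontal lines from $\Omega$, and call the remaining components *cells*. Each cell has the form $\{z\in I,\ a(z)<x<b(z)\}$, with $I$ an open interval and $a,b$ smooth.

A *mode* is a function that vanishes outside one cell and equals, in that cell,

$$
c(z)\sin\big(k(z)(x-a(z))\big),\qquad c\in C_c^\infty(I),\quad k=\frac{n\pi}{b-a},\quad n\in\{1,2,\dots\}.
$$

Modes are smooth on $\overline\Omega$ and vanish on $\Gamma$.

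The next lemma is a form of Hadamard's variational formula. The isometry in its proof is the analogue, for the domains $\Omega_h$, of the one found by Hedenmalm and Nieminen [9]. We give a proof because these domains have corners and because we need a uniform bound.

**Lemma 4.** *The projections $\Pi_h$ on $H^1_0(\Omega)$ are strongly continuous in $h$. Let $\psi\in H^1_0(\Omega)$ have $\omega=\Delta\psi\in L^\infty(\Omega)$, and let $\eta>0$. Then there is a finite sum of modes $U$, with $\|U\|_\infty\le H\|\omega\|_\infty$, such that*

$$
\Psi_h:=-(h-z)_+U+\int_{-\infty}^h\Pi_sU\,ds
$$

*satisfies $\|\Psi_h-\Pi_h\psi\|_1\le\eta$ for all $h\in\mathbb R$.*

**Proof.** Let $\psi^h=\Pi_h\psi$ for $0\le h\le H$. Comparison with $\frac12\|\omega\|_\infty(h^2-z^2)$ gives

$$
|\psi^h|\le H\|\omega\|_\infty(h-z)_+ .\tag{7}
$$

By odd reflection, $\psi^h|_{\Omega_h}$ is $C^1$ up to $\Omega\cap\{z=h\}$. So we can define $S\psi(x,h)=\partial_z\psi^h(x,h-)$ for $(x,h)\in\Omega$, and $|S\psi|\le H\|\omega\|_\infty$. We extend $S\psi$ by zero. Green's formula gives

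$$
\langle\psi^h,\varphi\rangle=-\int_{\Omega_h}\omega\varphi+\int S\psi(x,h)\,\varphi(x,h)\,dx,\tag{8}
$$

first for $\varphi\in C_c^\infty(\Omega)$ and then, by density, for $\varphi\in H^1_0(\Omega)$.

Let $e(h)=\|\psi^h\|_1^2=-\int\omega\psi^h$. We take $\varphi=\psi^{h+r}$ in (8), with $0<r\le H-h$, and use (7):

$$
e(h+r)-e(h)=-\int S\psi(x,h)\,\psi^{h+r}(x,h)\,dx+O(r^2).\tag{9}
$$

In particular, $\|\psi^{h+r}-\psi^h\|_1^2=O(r)$. Functions with bounded Laplacian are dense in $H^1_0(\Omega)$, so $\Pi_h$ is strongly continuous.

Now divide (9) by $r$, integrate over $0<h<H-r$, and take $h+r$ as the new variable. As $r\to0$, the quotient $-\psi^h(x,h-r)/r$ tends to $S\psi(x,h)$ boundedly and almost everywhere. Since translations are continuous in $L^2$, we obtain

$$
\|\psi\|_1^2=\|S\psi\|^2 .
$$

Let $U$ be a finite sum of modes, and let $\chi\in H^1_0(\Omega)$ have bounded Laplacian. Applying (8) to $\chi$, we find

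$$
\langle\Psi_H,\chi\rangle=\int_\Omega(H-z)U\Delta\chi+\int_0^H\langle U,\Pi_h\chi\rangle\,dh=\int_\Omega U\,S\chi .
$$

Since $S$ is a linear isometry, $\langle\Psi_H-\psi,\chi\rangle=\int(U-S\psi)S\chi$. Hence $\|\Psi_H-\psi\|_1\le\|U-S\psi\|$.

For $h\le H$, we have $\Psi_h\in H^1_0(\Omega_h)$, and $\Psi_H-\Psi_h$ agrees in $\Omega_h$ with the harmonic function $\int_h^H(\Pi_sU-U)\,ds$. For $h\ge H$, we have $\Psi_h=\Psi_H$. Thus $\Psi_h=\Pi_h\Psi_H$ for all $h$.

It remains to approximate $S\psi$ in $L^2$ without increasing its supremum. We first approximate it by a smooth function with compact support in finitely many cells. We then take Fejér means of its sine series on the horizontal sections of each cell. $\square$

## 3 Proof of Theorem 1

Given $h\in(0,H)$ and a positive smooth function $N(z)$, we call $\varphi\in C^\infty(\overline\Omega)$ a *wave* if, for some $\mu>0$,

$$
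\mu^2\Delta\varphi+N\varphi_{xx}=0\ \text{ in }\Omega,\qquad\varphi|_\Gamma\in C_c^\infty(\Gamma_*),\tag{10}
$$

where $\Gamma_*=\{(a(z),z):h<z<H\}$. In this section we assume Proposition 1 and the following result.

**Proposition 2.** *Assume (2), and let $h\in(0,H)$ and $\psi_1\in C_c^\infty(\Omega_h)$. There is $\Lambda>0$ with the following property. If $N$ is positive and real-analytic on $\mathbb R$ and $N'\ge\Lambda N$ on $[0,H]$, then $\psi_1$ lies in the $H^1_0$-closure of the span of $\{\Pi_h\varphi:\varphi\text{ is a wave}\}$.*

**Step 1: stopping the fluid.** This step does not use (2). Let $0<t_1<t_2$ and $\eta'>0$. Apply Proposition 1 on $[0,t_1]$ to the constant control $\theta_0$, with $h_*=-1$ and tolerance $\eta'$. Call the resulting control $G$. For $\varepsilon\in(0,1)$ and $t\in[t_1,t_2]$, set

$$
\begin{aligned}
\Theta&=\lambda^5e^{\lambda(z+1)+\lambda^2(t-t_1)}+\varepsilon^{-2}\Theta^\sharp,\\
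\beta^\flat&=\big(1-\lambda(t-t_1)\big)_+\big(G(t_1)-\lambda^5e^{\lambda(z+1)}\big).
\end{aligned}\tag{11}
$$

Then $\Theta$ is a stratification with $w\ge e^\lambda$, and $\Theta+\beta^\flat=G$ at $t=t_1$. The function $\beta^\flat$ is bounded in $C^2(\overline\Omega)$ and vanishes for $t\ge t_1+1/\lambda$. So, for large $\lambda$ and uniformly in $\varepsilon$, the pair $(\psi,\beta)=(0,\beta^\flat)$ satisfies

$$
E(t_1)\le2\eta',\qquad\mathcal R\le\eta',\qquad\mathcal K\le t_2-t_1+1.\tag{12}
$$

**Step 2: choice of the waves.** Choose $\psi_1\in C_c^\infty(\Omega)$ with $\|\nabla^\perp\psi_1-\mathbf y_1\|\le\eta$, and $h\in(0,H)$ with $\operatorname{supp}\psi_1\subset\Omega_h$. Let $\Lambda$ be given by Proposition 2. In (4), take

$$
t_1=T/2,\qquad t_2=T,\qquad z_0=H+2\sqrt T+\Lambda T .
$$

Then $N=\Theta^\sharp_z(\cdot,T)$ satisfies $N'/N=(z_0-z)/T\ge\Lambda$ on $[0,H]$. Hence there are finitely many waves $\varphi_i$, with parameters $\mu_i$, such that

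$$
\Big\|\Pi_h\sum_i\varphi_i-\psi_1\Big\|_1\le\eta.\tag{13}
$$

These objects do not depend on $\eta'$, $\lambda$ or $\varepsilon$.

**Step 3: the approximate solution.** We introduce

$$
s=\frac{t-T}{\varepsilon},\qquad r=x-a(z),\qquad\rho=\frac r{\sqrt\varepsilon},\qquad m=1+a'(z)^2,
$$

$$
g_i(z)=\varphi_i(a(z),z),\qquad q_i(z)=\Big(\frac{m\mu_i^2+N}{m^2\mu_i}\Big)^{1/2}.
$$

The $g_i$ are supported in a compact interval $I\subset(h,H)$. Let $\gamma(r)$ be a smooth cutoff, equal to $1$ near $0$ and to $0$ for $r\ge\frac12\min_I(b-a)$. Define

$$
\begin{aligned}
\psi^\varepsilon&=\sum_ie^{\mu_is}\big(\varphi_i-\gamma g_ie^{-q_i\rho}\big),\\
B^\varepsilon&=\sum_ie^{\mu_is}\Big(-\frac{N\,\partial_x\varphi_i}{\varepsilon\mu_i}+\varepsilon^{-3/2}m\mu_iq_i\,\gamma g_ie^{-q_i\rho}\Big).
\end{aligned}
$$

Note that $\psi^\varepsilon=0$ on $\Gamma$. In each bracket we call the first term the *interior part* and the second the *layer*. We estimate the residuals for $t\in[2T/3,T]$, where $W^{-1/2}\le C\varepsilon$.

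By (10), the interior parts solve exactly

$$
\Delta\psi_t=B_x,\qquad B_t+\varepsilon^{-2}N\psi_x=0 .
$$

Their diffusion term satisfies $W^{-1/2}\Delta B=O(e^{\mu s})$, where $\mu=\min\mu_i$.

Write $O_b(\varepsilon^\alpha)$ for a function supported in $\{z\in I\}$ and bounded by $C\varepsilon^\alpha e^{\mu s-c\rho}$ for some $c>0$. Its $L^2$ norm is $O(\varepsilon^{\alpha+1/4}e^{\mu s})$. By Hardy's inequality, its $H^{-1}$ norm is $O(\varepsilon^{\alpha+3/4}e^{\mu s})$. In the coordinates $(r,z)$ we have

$$
\partial_x=\partial_r,\qquad\Delta=m\partial_r^2-2a'\partial_r\partial_z-a''\partial_r+\partial_z^2,\qquad\mathbf v\cdot\nabla=\psi_r\partial_z-\psi_z\partial_r .
$$

On a layer, $\partial_r$ costs a factor $\varepsilon^{-1/2}$ and $\partial_z$ costs nothing. The terms of order $\varepsilon^{-2}$ in the vorticity equation cancel by the choice of $B^\varepsilon$. The terms of order $\varepsilon^{-5/2}$ in the temperature equation cancel because $m\mu_i^2+N=m^2\mu_iq_i^2$. So the layers satisfy

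$$
\Delta\psi_t-B_x=O_b(\varepsilon^{-3/2}),\qquad B_t+\varepsilon^{-2}N\psi_x-\Delta B=O_b(\varepsilon^{-2}).
$$

For the nonlinear terms, let $\mathbf v=\nabla^\perp\psi^\varepsilon$. In $\{z\in I\}$ and in the coordinates $(r,z)$, we have $\psi^\varepsilon_r=O(\varepsilon^{-1/2})$ and $\psi^\varepsilon_z=O(1)$. Thus $\mathbf v\cdot\nabla$ costs only a factor $\varepsilon^{-1/2}$, and

$$
|(\mathbf v\cdot\nabla)\mathbf v|+W^{-1/2}|\mathbf v\cdot\nabla B^\varepsilon|\le O_b(\varepsilon^{-1})+C\varepsilon^{-1/2}e^{\mu s}.
$$

Finally, $|w-\varepsilon^{-2}N|\le C_\lambda+C\varepsilon^{-1}|s|$ and $\|\psi^\varepsilon_x\|\le C\varepsilon^{-1/4}e^{\mu s}$.

Altogether, the integrand of $\mathcal R$ for $(\psi^\varepsilon,B^\varepsilon)$ is at most $C_\lambda\varepsilon^{-3/4}(1+|s|)e^{\mu s}$. The integrand of $\mathcal K$ is at most $1+C\varepsilon^{-1}e^{\mu s}$, with $C$ independent of $\lambda$.

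Let $\gamma_0(t)$ be smooth, equal to $0$ for $t\le2T/3$ and to $1$ for $t\ge5T/6$. We take

$$
\psi=\gamma_0\psi^\varepsilon,\qquad\beta=\beta^\flat+\gamma_0B^\varepsilon,
$$

and continue the control by $G=\Theta+\beta$ on $[T/2,T]$. The errors due to $\gamma_0$ are exponentially small in $1/\varepsilon$. For large $\lambda$, the functions $\beta^\flat$ and $\gamma_0$ have disjoint supports in time. Since $dt=\varepsilon\,ds$, we obtain from (12)

$$
E(T/2)\le2\eta',\qquad\mathcal R\le\eta'+C_\lambda\varepsilon^{1/4},\qquad\mathcal K\le\mathcal K_1,
$$

where $\mathcal K_1$ does not depend on $\eta'$, $\lambda$ or $\varepsilon$.

**Step 4: conclusion.** Choose $\eta'$ with $4\eta'e^{\mathcal K_1}<\min(\eta,1/5)$, then $\lambda$ large, and then $\varepsilon$ small. By Lemma 2, $\mathbf y(T)=\nabla^\perp\psi_T$ with $\|\psi_T-\psi^\varepsilon(T)\|_1\le\eta$.

The layers vanish in $\Omega_h$, so $\Pi_h\psi^\varepsilon(T)=\Pi_h\sum_i\varphi_i$. By (13), $\|\Pi_h\psi_T-\psi_1\|_1\le2\eta$. We now apply Proposition 1 to the solution just constructed, with $h_*=h$. The modified control gives

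$$
\|\tilde{\mathbf y}(T)-\mathbf y_1\|\le4\eta .
$$

Since $\eta$ is arbitrary, Theorem 1 follows. $\square$

## 4 Proof of Proposition 1. The thermal front

Let $\omega=\Delta\psi_T$ and $\eta'>0$. Apply Lemma 4 to $\psi_T$ with tolerance $\eta'$. We get $U=\sum_jU_j$, where each $U_j=c_j\sin(k_j(x-a_j))$ is a mode. Put $U_j^*=c_jk_j^{-1}\cos(k_j(x-a_j))$ in the cell of $U_j$, and zero elsewhere. Then

$$
\partial_xU_j^*=-U_j,\qquad\partial_xU_j=k_j^2U_j^* .
$$

**Step 1: two correctors.** Let $I=[-1,H+1]$. The map $h\mapsto\Pi_hU\in H^1_0(\Omega_h)$ is continuous, and the sets $\Omega_h$ increase with $h$. Approximating this map by step functions and then smoothing, we find

$$
Q\in C_c^\infty\big(\{(x,z,h)\in\Omega\times\mathbb R:z<h\}\big),\qquad\int_I\|Q(h)-\Pi_hU\|_1\,dh\le\eta'.\tag{14}
$$

Set $\Phi_h=\int_{-\infty}^hQ(s)\,ds$. There is $d>0$ such that $\Phi_h=0$ for $z>h-d$.

Let $\delta_h$ denote integration in $x$ along $\{z=h\}$, and consider

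$$
T_h=1_{\{z<h\}}\Delta U-\Delta\Pi_hU-2U_z\delta_h\in H^{-1}(\Omega).
$$

This depends continuously on $h$. If $\chi\in H^1_0(\Omega)$ has zero trace on $\{z=h\}$, then $1_{\{z<h\}}\chi\in H^1_0(\Omega_h)$, and hence $T_h(\chi)=0$.

Now suppose that $(\chi_h)\in L^2(I;H^1_0(\Omega))$ annihilates all the families $(g\delta_h)_{h\in I}$ with $g\in C_c^\infty(\Omega)$. Then $\chi_h$ has zero trace on $\{z=h\}$ for almost every $h$, so $(\chi_h)$ annihilates $(T_h)$ as well. By the Hahn–Banach theorem, there is $g\in C_c^\infty(\Omega)$ such that

$$
\int_I\|T_h-g\delta_h\|_{-1}\,dh\le\eta'.\tag{15}
$$

Put $f(x,z)=\int_{-\infty}^xg(x',z)\,dx'$.

**Step 2: the approximate solution.** We work on $[t_0,T]$, where $t_0=T-(H+1-h_*)/\lambda$. Set

$$
h(t)=h_*+\lambda(T-t),\qquad\zeta=\lambda(z-h(t)),\qquad\zeta_j=\zeta+2\log k_j(z).
$$

The height $h(t)$ decreases from $H+1$ to $h_*$. We use the stratification $\Theta=\lambda^5e^\zeta$, for which $w=\lambda^6e^\zeta$, and we define

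$$
\psi=\lambda^{-1}\sum_jU_jF(\zeta_j)+\Phi_{h(t)},\qquad B=-\lambda^3\sum_jU_j^*F'''(\zeta_j)-\lambda^2fF''(\zeta).
$$

With $\theta$ and $G$ the given temperature and control, we set, for $t\ge t_0$,

$$
\beta=B+\theta-(\Theta+B)(t_0),\qquad\tilde G=G+\Theta+B-(\Theta+B)(t_0).
$$

For $t\le t_0$ we keep $\tilde G=G$. Then $\tilde G$ is a control. The new temperature $\tilde\theta$ equals $\Theta+\beta$ on $\Gamma\times[t_0,T]$, and in all of $\Omega$ at $t=t_0$.

In what follows, $O(\cdot)$ and $o(1)$ refer to $\lambda\to\infty$ with $U$, $Q$ and $g$ fixed.

At $t=t_0$ we have $\zeta\le-\lambda$, so $(\Theta+B)(t_0)$ is exponentially small in $C^2(\overline\Omega)$. Also, $\nabla\theta$ and $\theta_t-\Delta\theta=-\mathbf y\cdot\nabla\theta$ are bounded, $\mathbf v=\nabla^\perp\psi$ is $O(1)$, and $T-t_0=O(1/\lambda)$. Hence $\beta-B$ contributes $o(1)$ to $\mathcal R$ and $\mathcal K$.

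By Lemma 3, $\lambda^{-1}\sum_jU_jF(\zeta_j)\to-(h-z)_+U$ in $H^1_0(\Omega)$, uniformly in $h\in I$. Lemma 4 and (14) then give

$$
\|\psi(t)-\Pi_{h(t)}\psi_T\|_1\le2\eta'+o(1).\tag{16}
$$

Since $\mathbf y(t_0)\to\mathbf y(T)$ in $\mathbf X$, it follows that $E(t_0)\le2\eta'+o(1)$.

**Step 3: the vorticity equation.** We have $\psi_t=\lambda\sum_jU_jF'(\zeta_j)-\lambda Q(h(t))$. The terms of order $\lambda^3$ in $\Delta\psi_t-B_x$ cancel, leaving

$$
\begin{aligned}
\lambda^{-1}(\Delta\psi_t-B_x)=\sum_j\Big[&\Delta U_j\,F'(\zeta_j)+\big(2U_{j,z}\zeta_{j,z}+U_j\zeta_{j,zz}\big)F''(\zeta_j)\\
&+U_j\big(\zeta_{j,z}^2-\lambda^2\big)F'''(\zeta_j)\Big]+\lambda gF''(\zeta)-\Delta Q(h),
\end{aligned}\tag{17}
$$

where $\zeta_{j,z}=\lambda+2k_j'/k_j$.

Let $A\in C^1(\overline\Omega)$, let $\ell$ be bounded and Lipschitz, and let $n\in\{2,3\}$. Then

$$
\lambda A\,F^{(n)}(\zeta+\ell(z))\longrightarrow\Big(\int F^{(n)}\Big)A\delta_h\quad\text{in }H^{-1}(\Omega),\text{ uniformly in }h .
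$$

To see this, pair with $\chi\in H^1_0(\Omega)$ and substitute $z=h+\zeta/\lambda$. The function $z\mapsto\int A\chi\,dx$ has $C^{1/2}(\mathbb R)$ norm at most $C\|\chi\|_1$, which gives the convergence.

Since $\int F''=-1$ and $\int F'''=0$, the right-hand side of (17) converges in $H^{-1}(\Omega)$, uniformly in $h$, to

$$
1_{\{z<h\}}\Delta U-2U_z\delta_h-g\delta_h-\Delta Q(h)=(T_h-g\delta_h)+\Delta\big(\Pi_hU-Q(h)\big).
$$

As $|dh|=\lambda\,dt$, (14) and (15) give

$$
\int_{t_0}^T\|\Delta\psi_t-B_x\|_{-1}\,dt\le2\eta'+o(1).
$$

**Step 4: the other residuals.** Using $e^{\zeta_j}=k_j^2e^\zeta$, we find

$$
B_t+w\psi_x-\Delta B=\lambda^5\sum_jU_j^*\big(F^{(5)}(\zeta_j)-F^{(4)}(\zeta_j)+e^{\zeta_j}F(\zeta_j)\big)+w\,\partial_x\Phi_h+O(\lambda^4e^{-7|\zeta|/8}).
$$

The sum vanishes by (6), and $w\,\partial_x\Phi_h=O(\lambda^6e^{-\lambda d})$. We also have

$$
\nabla B=O(\lambda^4e^{-7|\zeta|/8}),\qquad\nabla\mathbf v=O(1+\lambda e^{-7|\zeta|/8}),\qquad W^{1/2}\ge\max(1,\lambda^3e^{\zeta/2}).
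$$

So $(\mathbf v\cdot\nabla)\mathbf v$ and the weighted temperature residual are both $O(1+\lambda e^{-3|\zeta|/8})$. Their $L^2$ norms are $O(\lambda^{1/2})$, and the time interval has length $O(1/\lambda)$. Therefore

$$
\mathcal R\le2\eta'+o(1).
$$

**Step 5: a bound for $\mathcal K$ that does not depend on $\eta'$.** Keeping only the leading terms, we have

$$
\begin{aligned}
|\nabla\mathbf v|&\le\lambda\Big|\sum_jU_jF''(\zeta_j)\Big|+O(1),\\
W^{-1/2}|\nabla B|&\le\lambda\Big|\sum_jk_jU_j^*\,e^{-\zeta_j/2}F^{(4)}(\zeta_j)\Big|+O(1).
\end{aligned}
$$

Fix $t$, $z$ and a cell. On the section of this cell at height $z$, the function $U$ is a sine polynomial in $x$. Its odd periodic extension is bounded by $\|U\|_\infty$. The two sums above are the images of this extension under the Fourier multipliers $m_1(e^{\zeta/2}k)$ and $m_2(e^{\zeta/2}k)$ of Lemma 3.

These multipliers are convolutions with kernels whose $L^1$ norms do not depend on $\zeta$. Hence both sums are bounded by an absolute constant times $\|U\|_\infty\le H\|\omega\|_\infty$. It follows that

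$$
\mathcal K\le\mathcal K_0+o(1),\qquad\mathcal K_0=C(H+2)H\|\omega\|_\infty,
$$

with $C$ an absolute constant.

**Step 6: conclusion.** Choose $\eta'$ with $7\eta'e^{\mathcal K_0}<\min(\eta,1/5)$. Lemma 2 gives $E(T)\le4\eta'e^{\mathcal K_0}+o(1)$. Together with (16), this proves the estimate for $\tilde{\mathbf y}(T)$.

If $h_*=-1$, then $\zeta\ge\lambda$ at $t=T$. So $B(T)$ is exponentially small in $C^2(\overline\Omega)$, and $\tilde G(T)-\Theta(T)\to G(T)$ in that space. Finally,

$$
\tilde\theta-\tilde G=(\tilde\theta-\Theta-\beta)+(\theta-G),
$$

and $W(T)\ge e^\lambda$. This gives the last estimate of the proposition. $\square$

## 5 Proof of Proposition 2. Density of the waves

Let $\chi\in H^1_0(\Omega_h)$ be orthogonal to $\Pi_h\varphi$ for every wave $\varphi$. Equivalently, $\int\nabla\chi\cdot\nabla\varphi=0$ for every wave. We must show that $\langle\chi,\psi_1\rangle=0$.

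Define an operator $A$ on $H^1_0(\Omega)$ by $\langle Af,g\rangle=\int Nf_xg_x$. It is bounded, self-adjoint, nonnegative and injective. Let $P(\cdot)$ be its spectral measure. This is the classical operator of internal waves. Such operators can have continuous spectrum, with waves that concentrate on attractors [6]. The role of the condition $N'\ge\Lambda N$ is to prevent waves from staying away from the top of $\Omega$.

**Step 1: $P(I)\chi$ vanishes in $\{z>h\}$ for every interval $I$.** We use the duality argument of Runge-type theorems. Let $f=(\mu^2+A)^{-1}\chi$ and

$$
\mathfrak a(f,g)=\int_\Omega(\mu^2\nabla f\cdot\nabla g+Nf_xg_x).
$$

Take a small ball $\mathcal B\subset\{z>h\}$ centered on $\Gamma_*$, with $\mathcal B\cap\Gamma\subset\Gamma_*$. For $g\in C_c^\infty(\mathcal B)$, let $\varphi$ be the wave with parameter $\mu$ and boundary values $g$. Then $\mathfrak a(f,\varphi)=0$ and $g-\varphi\in H^1_0(\Omega)$, so

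$$
\mathfrak a(f,g)=\mathfrak a(f,g-\varphi)=\int\nabla\chi\cdot\nabla(g-\varphi)=0 .
$$

Thus $f$, extended by zero, solves $\mu^2\Delta f+Nf_{xx}=0$ in the connected open set $\mathcal B\cup(\Omega\cap\{z>h\})$. It is analytic there and vanishes in $\mathcal B\setminus\overline\Omega$. Hence $f=0$ in $\{z>h\}$.

The functions $\tau\mapsto(\mu^2+\tau)^{-1}$ span a dense subspace of $C^0([0,\|A\|])$. The claim follows from the spectral theorem.

**Step 2: an approximation property at each frequency.** We first choose $\Lambda$. Let $\Sigma=\operatorname{supp}\psi_1$. Fix $0<h_0<h<h_1<H$ with $\Sigma\subset\{z>h_0\}$, and fix

$$
C_1>1+\max_{[h_0,h_1]}(a'^2+b'^2).
$$

Let $\Sigma'$ be the union of $\Sigma$ and the curve $\{x=\frac12(a(z)+b(z)),\ h_0\le z\le h\}$. Choose $r_0>0$ such that the closed squares of half-side $r_0$ centered on $\Sigma'$ lie in $\Omega$. We take $\Lambda$ so large that

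$$
d:=\Lambda^{-1}\log C_1\quad\text{satisfies}\quad8\sqrt{C_1}\,d<r_0 .
$$

For $\tau>0$, put $L_\tau=\tau\Delta-N\partial_x^2$. We claim that $\Delta\psi_1$ lies in the $H^1(\Omega)$-closure of

$$
\big\{L_\tau v+g:\ v\in C^\infty(\overline\Omega),\ v|_\Gamma=0,\ g\in H^1(\Omega),\ g|_{\Omega_h}=0\big\}.\tag{18}
$$

Let $u\in H^1(\Omega)'$ annihilate (18). As a distribution in $\Omega$, it satisfies $L_\tau u=0$ and vanishes in $\{z>h\}$. It suffices to show that $u$ vanishes near $\Sigma$. Let $z_*$ be the smallest $z\in[h_0,h]$ with $N(z)\ge C_1\tau$, and let $z_*=h$ if there is no such $z$.

*(a) The hyperbolic region.* We show that $u=0$ in $\{z>z_*\}$. We may assume that $z_*<h$. For $z_*\le z\le h_1$,

$$
L_\tau=\tau(\partial_z^2-c^2\partial_x^2),\qquad c^2=N/\tau-1>\max(a'^2,b'^2).
$$

So $L_\tau$ is a wave operator with time variable $z$, and both side walls are timelike.

Let $k\in C_c^\infty(\Omega\cap\{z_*<z<h_1\})$. The mixed problem $L_\tau v=k$, with $v=0$ on the walls and $v=0$ near $z=z_*$, has a solution that is smooth up to the walls [11, Section 24.1]. Extend $v$ by zero below $z_*$. Multiply it by a cutoff in $z$ that equals $1$ for $z\le h$ and vanishes near and above $h_1$. Then $k-L_\tau v$ vanishes in $\Omega_h$. So $k$ belongs to (18), and $u(k)=0$.

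If $z_*=h_0$, we are done. Otherwise, since $N'\ge\Lambda N$,

$$
N\le C_1\tau\ \text{ for }z\le z_*,\qquad N<\tau\ \text{ for }z<z_*-d .
$$

*(b) The transition region.* We use Holmgren's theorem [11, Section 8.6]: a distribution solution of an equation with analytic coefficients that vanishes on one side of a noncharacteristic curve vanishes near that curve.

Let $(\bar x,\bar z)\in\Sigma'$ with $z_*-d\le\bar z\le z_*$. Consider the arcs

$$
z=z_*-t+4d\,(x-\bar x)^2/r_0^2,\qquad|x-\bar x|\le r_0,\qquad-d\le t\le3d .
$$

They lie in $\Omega$. The first arc and all the endpoints lie in $\{z>z_*\}$, where $u=0$. Their slopes $p$ satisfy $|p|\le8d/r_0$. So at points with $z\le z_*$ they are noncharacteristic, because

$$
\tau(1+p^2)-Np^2\ge\tau(1-C_1p^2)>0 .
$$

Hence there cannot be a first arc that meets $\operatorname{supp}u$. Therefore $u$ vanishes near the segment $\{\bar x\}\times[z_*-3d,z_*]$.

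*(c) The elliptic region.* The set $\Omega\cap\{z<z_*-d\}$ is connected, and $L_\tau$ is elliptic in it. So $u$ is analytic there. By (b), applied to the midpoint of the section $\{z=z_*\}$, it vanishes on a nonempty open subset. Hence it vanishes in the whole set.

The three regions cover $\Sigma$, and the claim is proved.

**Step 3: summation over the frequencies.** We use a Hilbert–Schmidt embedding, as in the theory of generalized eigenfunctions [1]. Let $J:H^1(\Omega)\to H^1_0(\Omega)$ be the inverse of the Dirichlet Laplacian. It factors through $L^2(\Omega)$. By Weyl's law, the $n$-th singular value of each factor is $O(n^{-1/2})$. So $J$ is Hilbert–Schmidt. Moreover, $JL_\tau v=(\tau-A)v$ for $v$ as in (18).

Fix $\eta>0$ and $\tau_0\in(0,\|A\|)$. By Step 2, for each $\tau\in[\tau_0,\|A\|]$ there are $v,g$ as in (18) and $e$ with $\|e\|_{H^1}\le\eta$ such that

$$
\psi_1=(\tau-A)v+Jg+Je .
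$$

Let $I$ be an interval so close to $\tau$ that $|\tau'-\tau|\,\|\Delta v\|_{H^1}\le\eta$ for all $\tau'\in I$. By Step 1,

$$
\langle P(I)\chi,Jg\rangle=-\int g\,P(I)\chi=0 .
$$

Since $v=J\Delta v$, we get

$$
|\langle P(I)\chi,\psi_1\rangle|\le2\eta\,\|P(I)\chi\|_1\,\|P(I)J\|_{HS}.
$$

By compactness, $[\tau_0,\|A\|]$ is a finite disjoint union of intervals with this property. Summing over them and using the Cauchy–Schwarz inequality, we obtain

$$
\big|\langle P([\tau_0,\|A\|])\chi,\psi_1\rangle\big|\le2\eta\,\|\chi\|_1\|J\|_{HS}.
$$

Let $\eta\to0$ and then $\tau_0\to0$. Since $A$ is injective, $\langle\chi,\psi_1\rangle=0$. $\square$

## 6 Proof of Theorem 2

We apply Step 1 of Section 3 with $t_1=T$, $t_2=T+1$, $z_0=H+3$ and a small $\eta'$. On $[T,T+1]$ we use the control $\Theta+\beta^\flat$ given by (11). For a fixed large $\lambda$ and every $\varepsilon$, Lemma 2 and (12) give

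$$
E(t)\le3e^2\eta'\quad\text{on }[T,T+1].\tag{19}
$$

It remains to let the stratification decay without disturbing the fluid.

As $\varepsilon\to0$, the function $\varepsilon^2\Theta(\cdot,T+1)$ converges in $C^\infty([-1,H+1])$ to $\Theta^\sharp(\cdot,T+1)$. This limit depends only on $H$ and has a positive derivative. For small $\varepsilon$, we can therefore modify $\Theta(\cdot,T+1)$ outside $[0,H]$ so that, on $[-1,H+1]$,

- it is smooth, nondecreasing and constant near the endpoints;
- it has zero mean;
- its $C^3$ norm is at most $C\varepsilon^{-2}$.

To do so, we cut off its derivative, and then adjust the mean by adding to the derivative a nonnegative bump on one side of $[0,H]$. Here and below, the constants depend only on $\Omega$.

For $t\ge T+1$, let $\Theta$ solve the heat equation on $(-1,H+1)$ with this initial value and homogeneous Neumann conditions. We take $G=\Theta$. Then $\Theta\to0$ uniformly and exponentially. Its derivative $w$ solves the Dirichlet problem with a nonnegative initial value, which is at least $c\varepsilon^{-2}$ on $[0,H]$. With $\nu=\pi^2/(H+2)^2$, it follows that on $[0,H]$

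$$
c\,\varepsilon^{-2}e^{-\nu(t-T-1)}\le w,\qquad w+|w_z|\le C\varepsilon^{-2}e^{-\nu(t-T-1)} .
$$

In particular, $\sigma=w_z/w$ is bounded by a constant.

We now repeat the computation leading to (5), with the weight $w$ in place of $W$ and with $\mathbf v=0$, $\beta=0$. The coupling terms cancel exactly. For $\xi=w^{-1/2}(\theta-\Theta)$ and $\tilde E^2=\|\mathbf y\|^2+\|\xi\|^2$, we obtain

$$
\tfrac12(\tilde E^2)'+D=-\tfrac12\int\sigma y_2\xi^2,\qquad D=\int w\,\big|\nabla(w^{-1/2}\xi)\big|^2 .
$$

Since $\sigma$ is bounded, the values of $w(\cdot,t)$ on $[0,H]$ are comparable. Poincaré's inequality then gives $\|\xi\|_1^2\le CD$. So the right-hand side is at most $C\|\mathbf y\|\,\|\xi\|_{L^4}^2\le C\tilde ED$. Consequently, $\tilde E$ is nonincreasing if it starts below a constant that depends only on $\Omega$.

At $t=T+1$ we have $w\ge1$, so $\tilde E(T+1)\le\sqrt2\,E(T+1)$. If $\eta'$ is small enough, (19) gives $E\le\eta$ on $[T,T+1]$ and $\tilde E\le\eta$ on $[T+1,\infty)$. Hence $\|\mathbf y(t)\|\le\eta$ for all $t\ge T$. Finally, $\theta=\Theta+w^{1/2}\xi$ tends to zero exponentially in $L^2(\Omega)$. $\square$
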